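# A Short Proof of Gleser's Minimax Theorem for a Normal Mean with Unknown Covariance Matrix

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A normal mean in $p\ge 3$ dimensions is to be estimated under quadratic loss with known matrix $Q>0$. The covariance matrix $\Sigma$ is unknown, and an independent Wishart matrix with $n>p$ degrees of freedom is observed. Gleser (1976) found a family of minimax estimators for the case in which the characteristic roots of $Q\Sigma$ have a known positive lower bound. A short proof of his theorem is given, with the same constant and with a misprint in its statement corrected. Averaging the direction of shrinkage first reduces the theorem to a single one-dimensional integration by parts. No continuity of the shrinkage function is needed.

AMS 2020 Subject classification: Primary 62C20; secondary 62H12, 62J07.

Key words and phrases: Minimax estimator, shrinkage, unknown covariance matrix, Bartlett decomposition.

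## 1. INTRODUCTION

Suppose that we observe a vector $x$ and a matrix $W$, independent of one another, with

$$x\sim N_p(\theta,\Sigma),\qquad W\sim\mathcal W_p(n,\Sigma),\qquad n>p\ge 3, \tag{1}$$

where neither $\theta$ nor $\Sigma>0$ is known. An estimate $\delta$ of $\theta$ incurs the loss

$$L(\delta,\theta,\Sigma)=(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma), \tag{2}$$

for a given matrix $Q>0$. The usual estimator $\delta_0=x$ has risk 1.

Baranchik [1] showed that bounded monotone shrinkage is minimax in the spherical problem, and Berger [3] treated general $Q$ with $\Sigma$ known. Gleser [7] allowed $\Sigma$ to be unknown, subject to

$$ch_p(Q\Sigma)\ge K, \tag{3}$$

where $ch_p$ is the smallest characteristic root and $K>0$ is known. Later work removed (3) by changing the estimators; see Berger, Bock, Brown, Casella and Gleser [4], Gleser [8], Berger and Haff [5], and Gleser [9]. The method that has become standard combines Stein's identity [12] with an integration by parts formula for the Wishart law, as in [9] and, for invariant loss, Chételat and Wells [6].

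The estimators of [7] are

$$\delta_h(x,W)=x-h(x'W^{-1}x)\,Q^{-1}W^{-1}x. \tag{4}$$

Put

$$r(u)=u\,h(u),\qquad m=\frac{n-1}{n-p},\qquad c=\frac{2(p-2)K}{m}.$$

Section 2 proves the main theorem of [7] in the following form.

THEOREM 1. *Assume (1)–(3), and suppose that on $(0,\infty)$*

(i) *$r$ is nondecreasing,*

(ii) *$0\le r\le c$.*

*Then $\delta_h$ has risk at most that of $\delta_0$, and is minimax. Its risk is strictly smaller at every parameter point unless $r\equiv0$ or $r\equiv c$.*

Gleser also requires $h$ to be absolutely continuous on $[0,\infty)$. This excludes $r\equiv c$, so each of his estimators other than $\delta_0$ improves strictly on $\delta_0$. Taking $n>p$ loses nothing, since his bound is zero when $n=p$. [Condition (ii) is printed in [7] as $0\le h(u)\le cu$. The proof there, at (30) and (31), uses $uh(u)\le c$, and the printed version is false.]

The proof in [7] begins by integrating by parts in $x$. This produces $\operatorname{tr}(W^{-1}\Sigma)$ and the derivative of $h$. Handling these terms takes the full partitioned inverse of a Wishart matrix, the mean of an inverse Wishart matrix, and a second integration by parts in a chi-square variable. Here we instead begin by averaging the vector $W^{-1}x$ with $x$ and $x'W^{-1}x$ held fixed. In standardized coordinates the average points along $x$, so the cross term in the risk is that of the spherical problem. The trace never appears, and none of those three calculations is needed, nor is any Wishart identity. The Wishart law enters only through three independent scalar variables.

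The ingredients are known. The moments (7) below are implicit in the partitioning used in [7], and are familiar as the moments of sample minimum-variance portfolio weights (Kempf and Memmel [10], Okhrin and Schmid [11]). Inequality (9) is the one behind Baranchik's theorem, and its proof is a radial form of Stein's integration by parts. Both are proved here in full. The contribution is the reduction of Theorem 1 to these two facts, which I have not seen elsewhere. My detailed comparison is with [7]; for [4], [5], [8] and [9] I rely on abstracts and recollection.

Section 3, which the proof does not use, shows that $c$ cannot be increased and gives a counterexample to the misprinted statement.

## 2. PROOF OF THEOREM 1

Write $\Delta(\theta,\Sigma)$ for $\operatorname{tr}(Q\Sigma)$ times the difference between the risks of $\delta_h$ and $\delta_0$. Using the symmetric square root of $\Sigma$, set

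$$y=\Sigma^{-1/2}x,\qquad \eta=\Sigma^{-1/2}\theta,\qquad V=\Sigma^{-1/2}W\Sigma^{-1/2},\qquad A=(\Sigma^{1/2}Q\Sigma^{1/2})^{-1}.$$

Then $y\sim N_p(\eta,I)$ and $V\sim\mathcal W_p(n,I)$ are independent, and (3) says that $A\le K^{-1}I$. Let

$$u=y'V^{-1}y=x'W^{-1}x,\qquad v=V^{-1}y/u, \tag{5}$$

and abbreviate $r(u)$ to $r$. Since $\delta_h=x-rQ^{-1}\Sigma^{-1/2}v$, expanding the loss gives

$$\Delta(\theta,\Sigma)=E\big[r^2\,v'Av-2r\,v'(y-\eta)\big]. \tag{6}$$

*Averaging the direction.* We show that

$$E(v\mid y,u)=\frac{y}{|y|^2},\qquad E(|v|^2\mid y,u)=\frac{m}{|y|^2}. \tag{7}$$

Fix $y\ne0$. Because $y'v=1$, the projection of $v$ on the line through $y$ is the constant vector $y/|y|^2$. Let $e$ be any unit vector orthogonal to $y$. The law of $V$ is orthogonally invariant, so in finding the joint law of $u$ and $e'v$ we may take $y=|y|e_p$ and $e=e_{p-1}$, where the $e_i$ are the coordinate vectors.

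By Bartlett's decomposition [2], $V=TT'$, where $T$ is lower triangular with independent entries, $t_{ii}\sim\chi_{n-i+1}$, and $t_{ij}\sim N(0,1)$ for $i>j$. [Write $V=ZZ'$ with $Z:p\times n$ standard normal, and apply Gram–Schmidt to the rows. Given the earlier rows, row $i$ has independent $N(0,1)$ coordinates along the $i-1$ directions already found, and an independent residual whose length is $\chi_{n-i+1}$.] Denote the lower right $2\times2$ block of $T$ by

$$\begin{pmatrix}a&0\\ z&b\end{pmatrix},\qquad\text{so that}\quad a^2\sim\chi^2_{n-p+2},\quad z\sim N(0,1).$$

Since $Ty=by$, we have $u=|T^{-1}y|^2=|y|^2/b^2$ and $T'v=T^{-1}y/u=y/(bu)$. Coordinate $p-1$ of the last equation reads $av_{p-1}+zv_p=0$, and $v_p=1/|y|$. Hence

$$u=\frac{|y|^2}{b^2},\qquad e'v=-\frac{z}{a|y|}. \tag{8}$$

Thus $e'v$ is independent of $u$, with mean zero and second moment $E(a^{-2})/|y|^2=1/\{(n-p)|y|^2\}$. Summing over $p-1$ orthonormal choices of $e$ proves (7), because $1+(p-1)/(n-p)=m$.

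As $p\ge3$, we have $E|y|^{-2}<\infty$, and so $E|v|^2<\infty$. Since $r$ is bounded, the Cauchy–Schwarz inequality shows that each term in (6) and in the displays below is integrable.

*Integrating along rays.* Next we show that

$$E\left[r\,\frac{y'(y-\eta)-(p-2)}{|y|^2}\right]\ge0, \tag{9}$$

with strict inequality unless $r$ is constant. Fix $V$, and write $y=\rho\omega$ with $\rho>0$ and $|\omega|=1$. On each ray let

$$R(\rho)=r(\rho^2\omega'V^{-1}\omega),\qquad G(\rho)=\rho^{p-2}f(\rho\omega),$$

where $f$ is the $N_p(\eta,I)$ density. The function $R$ is bounded and nondecreasing. The function $G$ is positive, tends to zero at $0$ and at $\infty$, and satisfies

$$-G'(\rho)=\frac{y'(y-\eta)-(p-2)}{|y|^2}\,f(y)\,\rho^{p-1}.$$

In polar coordinates, the expectation in (9) given $V$ is therefore the integral over $\omega$ of

$$-\int_0^\infty R\,G'\,d\rho=\int_{(0,\infty)} G\,dR.$$

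This is nonnegative, and is positive unless $r$ is constant, which proves (9).

*Conclusion.* In (6), bound $v'Av$ by $|v|^2/K$. Then apply (7), (9) and (ii) in turn:

$$\Delta(\theta,\Sigma)\;\le\;E\left[\frac{(m/K)\,r^2-2r\,y'(y-\eta)}{|y|^2}\right]\;\le\;\frac mK\,E\left[\frac{r(r-c)}{|y|^2}\right]\;\le\;0. \tag{10}$$

The second inequality is strict if $r$ is not constant, and the third is strict if $r$ is a constant in $(0,c)$.

Minimaxity follows from the usual lower bound. For a fixed $\Sigma$ satisfying (3), the prior $\theta\sim N_p(0,j\Sigma)$ has Bayes risk $j/(j+1)$, which tends to 1 as $j\to\infty$. So no estimator has maximum risk below 1. ∎

The refinement recorded as Theorem 2 of [7], with the same misprint corrected, also follows from (8).

THEOREM 2. *Assume (1) and (2). Let $r$ be nondecreasing, with $0\le r\le 2(p-2)(n-p)M$ for some $M>0$. Then $\Delta(\theta,\Sigma)\le0$ for every $\theta$ and every $\Sigma$ such that*

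$$\frac{n-p-1}{ch_p(Q\Sigma)}+\operatorname{tr}\,(Q\Sigma)^{-1}\le\frac1M. \tag{11}$$

*Proof.* Let $\omega=y/|y|$. The moments found from (8) hold for every unit vector $e\perp y$, so the covariance matrix of $v$ given $(y,u)$ is $(I-\omega\omega')/\{(n-p)|y|^2\}$. With (7) and (11), this gives

$$E(v'Av\mid y,u)=\frac{(n-p-1)\,\omega'A\omega+\operatorname{tr}A}{(n-p)|y|^2}\le\frac{1}{(n-p)M|y|^2}.$$

Hence (10) holds with $K/m$ replaced by $(n-p)M$ and $c$ by $2(p-2)(n-p)M$. ∎

## 3. THE CASE WHERE CONDITION (ii) FAILS

Even for absolutely continuous $h$, condition (ii) can be replaced neither by a larger constant bound nor by the condition printed in [7].

THEOREM 3. *Assume (1)–(3).*

(a) *For each $d>c$ there is an absolutely continuous $h$ on $[0,\infty)$, satisfying (i) and $0\le r\le d$, for which $\delta_h$ is not minimax.*

(b) *The function $h(u)=cu$ satisfies (i) and $0\le h(u)\le cu$, but $\delta_h$ has unbounded risk.*

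*Proof.* (a) Take $\theta=0$ and $\Sigma=KQ^{-1}$, so that $A=K^{-1}I$ and $E|y|^{-2}=1/(p-2)$. Let $h(u)=\min(j,d/u)$, with $h(0)=j$. Then $r(u)=\min(ju,d)$ increases to $d$ as $j\to\infty$. By (6), (7), the identity $v'y=1$ and dominated convergence,

$$\Delta(0,KQ^{-1})=\frac mK\,E\left[\frac{r^2}{|y|^2}\right]-2E[r]\;\longrightarrow\;2d\left(\frac dc-1\right)>0.$$

For large $j$ the risk at this point exceeds 1.

(b) Fix $\Sigma$ and write $x=\theta+\varepsilon$. For each fixed $\varepsilon$ and $W>0$, the length of

$$\delta_h-\theta=\varepsilon-c\,(x'W^{-1}x)\,Q^{-1}W^{-1}x$$

tends to infinity with $|\theta|$. The law of $(\varepsilon,W)$ does not involve $\theta$, so by Fatou's lemma the risk also tends to infinity. ∎
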